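# Whittle's index policy for many real-state projects with smooth mixing dynamics: a marginal-work optimality criterion and exact optimality near equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial conservation law (PCL) methods identify the Whittle index of a restless project with a real state, but they do not say how close the index policy comes to the optimum. This paper studies that question under the long-run average criterion, for $N\to\infty$ projects from finitely many classes. It assumes smooth positive transition densities on a compact interval, PCL-indexability with a strictly increasing index, and interior equilibrium thresholds at which the index has positive slope.

The answer is governed by one analytic function per class: the marginal work at the threshold, as a function of a complex discount factor. The total gap between Whittle's relaxation and the optimum is bounded if and only if these functions have no common zero in the closed unit disc. It then converges to an explicit positive constant. Under local stability and global attraction conditions, the total gap between the optimum and Whittle's policy also converges. Its limit is zero if and only if all classes have the same marginal work function.

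For identical projects whose function has no zero in the closed disc, Whittle's action is exactly optimal on a fixed neighborhood of equilibrium for all large $N$. Under global attraction, the policy is then exponentially close to the optimum, although its gap to the relaxation does not vanish. The conditions are verified for classes of stochastically monotone and of rapidly mixing projects.

## 1 Introduction

### 1.1 Restless bandits and Whittle's index policy

In the restless bandit problem of Whittle [14], a controller activates $\alpha N$ of $N$ Markovian projects in each period. Imposing this constraint only on average gives an upper bound $R_N^{\rm rel}$ on the optimal long-run average reward $R_N^*$. For indexable projects the relaxation also yields an index, and activating the projects of largest index earns a reward $R_N^W$. All rewards and gaps in this paper are totals over the $N$ projects.

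For projects with a real state, Niño-Mora [9, 10] developed a PCL approach that proves indexability and computes the index from the performance metrics of threshold policies. The average criterion is treated in [10]. That theory concerns one project. The index is meant for controlling many, so the next question is how large $R_N^*-R_N^W$ is.

### 1.2 Large populations and real interval state spaces

For finite state spaces, Weber and Weiss [13] proved $R_N^{\rm rel}-R_N^W=o(N)$ under a global attractor condition; see also Verloop [12]. Gast, Gaujal and Yan [5] made this gap exponentially small when the attractor is uniform and nonsingular. Hong, Xie, Chen and Wang [7] obtained an exponential rate for a different policy under local stability. They also proved an $\Omega(\sqrt N)$ lower bound for a class of locally unstable projects. A bounded total gap for weakly coupled Markov decision processes is obtained in [8]. For degenerate finite-horizon problems, Yan, Wang and Ying [15] use a Gaussian approximation to compare a policy with the true optimum instead of the relaxation.

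Dance and Silander [2, §10] point out that the asymptotic theory for Whittle's policy does not reach uncountable state spaces. Two new difficulties appear there.

First, no state holds a positive fraction of the projects. A fluctuation of $\sqrt N$ activations must be absorbed by projects at distance $N^{-1/2}$ from the threshold, at a total cost of order one. The same effect occurs in multisecretary problems with continuous valuations [1]. The relaxation therefore cannot certify a vanishing gap.

Second, neighboring projects have indices that differ by about $1/N$. No fixed margin protects the index order against the interaction between projects.

### 1.3 A marginal-work route

Let $z_k$ be the threshold used by class $k$ in the relaxed solution. Let $\Gamma_k(\beta)$ be the marginal work at that threshold under discount factor $\beta$. The analysis in [10] uses this quantity for real $\beta\uparrow1$, and calls a state exceptional when the limit is zero. Here $\Gamma_k$ is continued to complex $\beta$. Under the smoothness, positivity and indexability hypotheses of Assumptions 2.1 and 2.2, the paper proves three results.

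1. **The relaxation** (Theorem 4.7). The gap $R_N^{\rm rel}-R_N^*$ is bounded iff $\Gamma_1,\dots,\Gamma_K$ have no common zero in $|\beta|\le1$. In that case it converges to an explicit $L^*>0$. A common zero in $|\beta|<1$ makes the gap of order $\sqrt N$.

2. **Whittle's policy** (Theorem 4.8). Suppose an explicit positive combination of the $\Gamma_k$ has no zero in $|\beta|\le1$ and the mean-field equilibrium is a uniform global attractor. Then $R_N^*-R_N^W$ has an explicit limit, and
$$R_N^*-R_N^W\to0\quad\Longleftrightarrow\quad\Gamma_1=\cdots=\Gamma_K .$$

3. **Exact optimality** (Theorems 5.2 and 5.3). Suppose there is no common zero in $|\beta|\le 1$ and $N$ is large. Near equilibrium, every optimal action activates the largest states within each class. For identical projects this is Whittle's action, and an optimal policy departs from it in an exponentially small fraction of periods. With global attraction, $R_N^*-R_N^W\le Ce^{-cN}$.

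The index thus ranks identical projects correctly near equilibrium. Across classes it ignores the timing of the future work caused by an activation. Under the conditions of item 2, any difference in that timing costs a nonvanishing amount.

### 1.4 Applications and scope

Section 6 verifies the conditions for stochastically monotone identical projects and for rapidly mixing projects in any number of classes. Positive transition densities are used throughout. The results do not cover the web-crawling, noisy-channel and Kalman-filter models of [10], whose transitions are atomic. They make no claim about the Kalman-filter conjectures stated there.

### 1.5 Tools and paper organization

The entrance-and-trapping argument for the index policy follows the pattern of [5]. The $\sqrt N$ lower bound exploits an unstable mode, as in [7]. The main new steps are a reduction to a least-squares problem whose data are the $\Gamma_k$, and an adjoint equation for the exact $N$-project value function.

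Section 2 sets up the model. Section 3 states the conditions and solves the least-squares problem. Section 4 determines the limiting gaps, and Section 5 proves exact optimality. Section 6 gives applications.

## 2 Performance-metric framework for the multiproject problem

### 2.1 Projects, threshold metrics, and the MP index

There are $\pi_kN$ projects of class $k=1,\dots,K$, and exactly $\alpha N$ projects are active in each period. The numbers $\pi_k>0$ and $\alpha\in(0,1)$ are fixed rationals, and $N$ runs through the values that make these counts integers.

Let $\mathcal X$ be the disjoint union of $K$ copies $\mathcal X_k$ of $[0,1]$. A class-$k$ project has its state in $\mathcal X_k$. In state $x$ under action $a\in\{0,1\}$, it earns $r(x,a)$ and moves within its copy with density $p^a(x,\cdot)$, independently of the other projects. We write $P^a$ for the kernels and $\mu(f)=\int f\,d\mu$. The positive constants $C,c$ do not depend on $N$ or on time, and may change from line to line.

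**Assumption 2.1 (Smooth mixing dynamics).** On each copy, $r(\cdot,a)\in C^2([0,1])$, $p^a\in C^2([0,1]^2)$, and $p^a\ge p_{\min}$ for some $p_{\min}\in(0,1)$.

Put $\rho=1-p_{\min}$. Under any decision rule, one transition shrinks the oscillation of a function on a copy by the factor $\rho$. It does the same to the total variation norm of a measure with zero mass on each copy.

Fix a class. The $z$-policy takes the action $a_z=1_{(z,1]}$ and has kernel $P_z$. Its reward and work rates $F(z),G(z)$ and its biases $h_F(\cdot,z),h_G(\cdot,z)$ solve
$$F(z)+h_F=r(\cdot,a_z)+P_zh_F,\qquad G(z)+h_G=a_z+P_zh_G .$$
As in [10], the marginal reward, marginal work and marginal productivity (MP) index are
$$f_x(z)=r(x,1)-r(x,0)+(P^1-P^0)h_F(\cdot,z)(x),$$
$$g_x(z)=1+(P^1-P^0)h_G(\cdot,z)(x),\qquad m(x)=f_x(x)/g_x(x).$$

**Assumption 2.2 (PCL-indexability and interior equilibrium).**

(i) In each class, $g_x(z)>0$ for all $x,z\in[0,1]$.

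(ii) In each class, $m$ is strictly increasing.

(iii) There are a price $\lambda^*$ and interior points $z_k\in\mathcal X_k$ with $m(z_k)=\lambda^*$, $m'(z_k)>0$ and $\sum_k\pi_kG(z_k)=\alpha$.

Items (i) and (ii) are condition (PCLI1) of [10], without exceptional states, and a strict form of (PCLI2). The marginal identity (PCLI3b) is automatic here.

**Lemma 2.3.** *Under Assumptions 2.1 and 2.2(i), the functions $f$, $g$ and $m$ are continuously differentiable, and*
$$f_x(z)-m(z)g_x(z)=\int_z^xg_x(z')\,m'(z')\,dz'.\tag{2.1}$$

*Proof.* For $z<z'$, the difference $H=h_G(\cdot,z)-h_G(\cdot,z')$ satisfies
$$H-P_zH=1_{(z,z']}\,g_\cdot(z')+G(z')-G(z).\tag{2.2}$$
Hence $g_x(z)-g_x(z')=\int_z^{z'}k_z(x,x')g_{x'}(z')\,dx'$, where $k_z(x,\cdot)$ is the density of $\sum_{j\ge0}(P^1-P^0)(x,\cdot)P_z^j$. This series converges uniformly, so $k$ is jointly continuous. The same identity holds for $f$. Therefore
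$$\partial_zg_x(z)=-k_z(x,z)g_z(z),\qquad\partial_zf_x(z)=-k_z(x,z)f_z(z).$$
The $x$-derivatives are continuous as well, because (2.2) makes the biases continuous in $z$, in $L^1$ modulo constants. It follows that $\partial_zf=m(z)\,\partial_zg$. So the left side of (2.1) has $z$-derivative $-m'(z)g_x(z)$, and it vanishes at $z=x$. ∎

By the verification theorem [10, Theorem 3.6], these conditions make $m$ the Whittle index. *Whittle's policy* activates the $\alpha N$ projects with the largest values of $m$. Ties have probability zero after the first period. Assumptions 2.1 and 2.2 are in force from now on.

### 2.2 The relaxation and the loss

On $\mathcal X_k$ put
$$a^*=a_{z_k},\qquad P=P_{z_k},\qquad h=h_F(\cdot,z_k)-\lambda^*h_G(\cdot,z_k),\qquad v(x)=f_x(z_k)-\lambda^*g_x(z_k).$$
Let $\varphi$ be the invariant density of $P$ with mass $\pi_k$ on $\mathcal X_k$. It is positive and Lipschitz on each copy, and $\varphi(a^*)=\alpha$.

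The function $v$ is $C^2$. By (2.1), it has the sign of $x-z_k$, and $v(x)=(g_{z_k}(z_k)+O(|x-z_k|))(m(x)-\lambda^*)$. Consequently $v'(z_k)=g_{z_k}(z_k)m'(z_k)>0$, $|v(x)|\ge c|x-z_k|$, and
$$v(x)=v'(z_k)(x-z_k)+O(|x-z_k|^2),\qquad m(x)=\lambda^*+m'(z_k)(x-z_k)+O(|x-z_k|^2).\tag{2.3}$$

A project *deviates* if its action differs from $a^*$. The *loss* of a feasible action $\mathbf a$ in configuration $\mathbf x$ is
$$\ell(\mathbf x,\mathbf a)=\sum_n(a^*(x_n)-a_n)\,v(x_n)=\sum_{n\text{ deviating}}|v(x_n)| .$$
With $R_N^{\rm rel}=N\sum_k\pi_kF(z_k)$, the bias equations give
$$\sum_nr(x_n,a_n)=R_N^{\rm rel}-\ell(\mathbf x,\mathbf a)+\sum_n\bigl[h(x_n)-P^{a_n}h(x_n)\bigr].$$
The same computation, averaged over time, shows that $R_N^{\rm rel}$ is the value of Whittle's relaxation. The optimal average loss and the average loss of Whittle's policy are thus
$$\Lambda_N^*=R_N^{\rm rel}-R_N^*,\qquad\Lambda_N^W=R_N^{\rm rel}-R_N^W .$$

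**Lemma 2.4.** *There is a bounded function $J$, symmetric within each class, with*
$$\Lambda_N^*+J(\mathbf x)=\min_{\mathbf a}\bigl\{\ell(\mathbf x,\mathbf a)+\mathbb E_{\mathbf x,\mathbf a}J(\mathbf X')\bigr\}.\tag{2.4}$$
*Changing one coordinate changes $J$ by at most $C$. Moreover, $\Lambda_N^*=O(\sqrt N)$.*

*Proof.* All transitions have density at least $p_{\min}^N$. The Bellman operator is therefore a span contraction, and relative value iteration from zero converges to a solution [6, Ch. 3]. The iterates are symmetric.

Suppose one iterate has one-coordinate oscillation at most $C'$. Using the same action in two configurations shows that the next has one-coordinate oscillation at most $\sup|v|+\rho C'$. This gives the bound on $J$.

For the last claim, draw independent states from the class equilibria. Follow $a^*$ except at the $|\sum_na^*(X_n)-\alpha N|$ projects needed for feasibility, whose expected number is $O(\sqrt N)$. Without this correction the next configuration would have the same law as the current one. Taking expectations in (2.4) gives $\Lambda_N^*=O(\sqrt N)$. ∎

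An *optimal action* is a minimizer in (2.4), and an *optimal policy* is a stationary policy that selects optimal actions. Every stationary policy has a unique invariant law. Writing $\ell_t$ for the loss in period $t$, every policy satisfies
$$T\Lambda_N^*\le\sum_{t<T}\mathbb E\ell_t+\mathbb EJ(\mathbf X_T)-\mathbb EJ(\mathbf X_0),\tag{2.5}$$
with equality when all actions are optimal. Also $\sup J-\inf J\le CN$.

## 3 Marginal-work conditions and a least-squares problem

### 3.1 The marginal work function

**Definition 1.** Let $\Delta_k=P^1(z_k,\cdot)-P^0(z_k,\cdot)$. The *marginal work function* of class $k$ is
$$\Gamma_k(\beta)=\sum_{j\ge0}\gamma_{k,j}\beta^j,\qquad\gamma_{k,0}=1,\quad\gamma_{k,j}=\Delta_k(P^{j-1}a^*)\quad(j\ge1).$$

Since $|\gamma_{k,j}|\le\rho^j$, this function is analytic for $|\beta|<1/\rho$. For $\beta\in(0,1)$ it is the discounted marginal work $g_{\beta,z_k}(z_k)$ of [9, 10], and $\Gamma_k(1)=g_{z_k}(z_k)>0$. Define
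$$b_k=\frac{\varphi(z_k)}{v'(z_k)},\qquad w_k=\frac{\varphi(z_k)}{m'(z_k)}=b_k\Gamma_k(1),\qquad D(\beta)=\sum_kw_k\Gamma_k(\beta).$$

For a density $\nu$ with class masses $\pi_k$, let $S(\nu)$ be an upper level set of $m$ with $\nu$-mass $\alpha$. The mean-field map of Whittle's policy is
$$\Psi\nu=(\nu1_{S(\nu)})P^1+(\nu1_{S(\nu)^c})P^0 .$$
It fixes $\varphi$.

**Definition 2.** We consider the following conditions.

- **(MW1)** $\Gamma_1,\dots,\Gamma_K$ have no common zero in $|\beta|\le1$.
- **(MW2)** $D$ has no zero in $|\beta|\le1$.
- **(GA)** $\sup_\nu\|\Psi^t\nu-\varphi\|_1\to0$ as $t\to\infty$.

Condition (MW2) implies (MW1), and the two coincide when $K=1$. Lemma 3.2 shows that (MW2) gives local stability of Whittle's policy. Condition (GA) is the uniform global attractor property used in [5].

### 3.2 The least-squares problem

Let $\mathcal M$ be the space of signed measures with zero mass on each copy. Give it the norm $\|\sigma\|=\sup_I|\sigma(I)|$, where $I$ ranges over intervals within one copy. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ refer to densities.

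Let $\mathcal H$ be the real space $\ell^2(\mathbb Z_+)$, identified with power series in $\beta$. For $\sigma\in\mathcal M$ put
$$y(\sigma)=\bigl(\sigma(P^ja^*)\bigr)_{j\ge0}\in\mathcal H .$$
This sequence forecasts the excess activity caused by the disturbance $\sigma$. The transition density of $P$ has uniformly bounded variation in the initial state. Integration by parts therefore gives
$$\|\sigma P^{j+1}\|_\infty+|y(\sigma)_j|\le C\rho^j\|\sigma\|,\qquad j\ge0.\tag{3.1}$$

Cancelling the forecast by extra activations at the thresholds leads to the problem
$$\text{minimize }\sum_k\frac{\|U_k\|_2^2}{2b_k}\quad\text{over }U_k\in\mathcal H,\quad\text{subject to }\sum_k\Gamma_kU_k=-y.\tag{3.2}$$
Let $M_k$ be multiplication by $\Gamma_k$ on $\mathcal H$, and put $\mathcal T=\sum_kb_kM_kM_k^*$.

**Lemma 3.1.**

*(i) Under (MW1), $\mathcal T$ has a bounded inverse. The unique solution of (3.2) and its value are*
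$$U_k^*(y)=-b_kM_k^*\mathcal T^{-1}y,\qquad Q^*(y)=\tfrac12\langle y,\mathcal T^{-1}y\rangle .$$

*(ii) Under (MW2), the unique feasible point proportional to $(w_k)_k$ and its value are*
$$U_k^W(y)=-w_k\,y/D,\qquad Q^W(y)=\tfrac12D(1)\,\|y/D\|_2^2 .$$

*Proof.* Under (MW1) there is no common zero in a slightly larger disc. Holomorphic functions on a disc without common zeros generate the unit ideal [11, Theorem 15.15]. Hence
$$\sum_k\Phi_k\Gamma_k=1\tag{3.3}$$
for power series $\Phi_k$ with absolutely summable coefficients, which may be taken real. Taking adjoints of the multiplication operators gives $\|y\|_2\le C\sum_k\|M_k^*y\|_2$, so $\mathcal T$ is invertible.

The point $U^*(y)$ is feasible. In the inner product with weights $1/b_k$, it is orthogonal to every $(V_k)$ with $\sum_k\Gamma_kV_k=0$. This proves (i). Part (ii) follows from $\sum_kw_k^2/b_k=D(1)$. ∎

Let $U$ stand for either $U^*$ or $U^W$, under the corresponding condition. Define the feedback and the closed-loop operator by
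$$\kappa_k(\sigma)=U_k(y(\sigma))_0,\qquad\mathcal L\sigma=\sigma P+\sum_k\kappa_k(\sigma)\Delta_k .$$
The constraint in (3.2) gives $\sum_k\kappa_k(\sigma)=-\sigma(a^*)$.

**Lemma 3.2.** *We have $\kappa_k(\mathcal L^t\sigma)=U_k(y(\sigma))_t$. There is $\theta<1$ with $\|\mathcal L^t\sigma\|_\infty\le C\theta^t\|\sigma\|$ for all $t\ge1$.*

*Proof.* Write $y=y(\sigma)$ and $\kappa_k=\kappa_k(\sigma)$. Then $y(\mathcal L\sigma)=(y+\sum_k\kappa_k\Gamma_k)/\beta$. So the tails $(U_k(y)-\kappa_k)/\beta$ are feasible for $y(\mathcal L\sigma)$.

For $U^*$ the tails are optimal, since a better tail would improve $U^*(y)$. For $U^W$ they are proportional to $(w_k)$. In both cases they equal $U_k(y(\mathcal L\sigma))$, and the first claim follows by induction.

It follows that
$$\mathcal L^t\sigma=\sigma P^t+\sum_{j<t}\sum_kU_k(y)_j\,\Delta_kP^{t-1-j}.$$
By (3.1), $V(\sigma)=\sum_{t\ge0}\|\mathcal L^t\sigma\|^2\le C\|\sigma\|^2$. As in Datko's argument [3],
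$$V(\mathcal L\sigma)=V(\sigma)-\|\sigma\|^2\le(1-1/C)V(\sigma).$$
This gives geometric decay in $\|\cdot\|$. Finally, $\|\mathcal L\sigma\|_\infty\le C\|\sigma\|$. ∎

### 3.3 The two constants

Draw $X\sim\varphi$ and $X'\sim P(X,\cdot)$, and put
$$\xi=y\bigl(\delta_{X'}-P(X,\cdot)\bigr),\qquad L^*=\mathbb EQ^*(\xi),\qquad L^W=\mathbb EQ^W(\xi).$$
We have $|\xi_j|\le\rho^j$ and $\mathbb E\xi_0^2>0$. Each constant is therefore finite and positive under its condition. By Parseval's identity,
$$L^W=\frac{D(1)}{4\pi}\int_0^{2\pi}\frac{\mathbb E|\xi(e^{i\omega})|^2}{|D(e^{i\omega})|^2}\,d\omega .$$

**Proposition 3.3.** *Under (MW2), $L^W\ge L^*$, with equality iff $\Gamma_1=\cdots=\Gamma_K$.*

*Proof.* The form $Q^W-Q^*$ is bounded and nonnegative, so its zero set $\mathcal N$ is a closed subspace. If all $\Gamma_k$ coincide, the constraint in (3.2) fixes only $\sum_kU_k$. The minimizer is then proportional to $(b_k)$, hence to $(w_k)$, and $Q^W=Q^*$.

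Conversely, suppose $L^W=L^*$, so that $\xi\in\mathcal N$ almost surely. Since the densities are positive, $y(\delta_x-\delta_{x'})\in\mathcal N$ for almost all $x,x'$ in the same copy. The jump of $P^ja^*$ at $z_k$ is $\gamma_{k,j}$. Letting $x\downarrow z_k$ and $x'\uparrow z_k$ gives $\Gamma_k\in\mathcal N$. Hence, for $k\ne l$,
$$H=\Gamma_k/\Gamma_k(1)-\Gamma_l/\Gamma_l(1)\in\mathcal N .$$
So $U^W(H)$ solves (3.2) for $y=H$. It is therefore orthogonal to the feasible direction with components $V_k=\Gamma_l/D$, $V_l=-\Gamma_k/D$, and zero elsewhere:
$$0=-\Bigl\langle\frac HD,\frac{\Gamma_k(1)\Gamma_l-\Gamma_l(1)\Gamma_k}D\Bigr\rangle=\Gamma_k(1)\Gamma_l(1)\,\|H/D\|_2^2 .$$
Thus $H=0$. Since $\Gamma_k(0)=\Gamma_l(0)=1$, this gives $\Gamma_k=\Gamma_l$. ∎

## 4 Second-order analysis of the loss

### 4.1 Fluctuations under an arbitrary policy

A *product law* $\mathbf q=(q_1,\dots,q_N)$ gives the projects independent states, with densities between $p_{\min}$ and $\max p^a$. Its mean density is $N^{-1}\sum_nq_n$. Let $\mathbb E_t$ denote conditioning on the history through the action of period $t$. Given that history, $\mathbf X_{t+1}$ has a product law $\mathbf q_t$, with mean density $\nu_{t+1}$.

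Let $\mu_t$ be the empirical measure of the states, and let $d_t$ be the fraction of deviating projects. Put
$$\sigma_t=\mu_t-\varphi,\qquad\zeta_t=\mu_t-\nu_t,\qquad\xi^t=\sqrt N\,y(\zeta_t),\qquad u_{k,t}=\frac1N\sum_{n\text{ in class }k}\bigl(A_{n,t}-a^*(X_{n,t})\bigr).$$
Feasibility and the transition law give
$$\sum_ku_{k,t}=-\sigma_t(a^*),\qquad\nu_{t+1}-\varphi=\sigma_tP+\sum_ku_{k,t}\Delta_k+e_t,\qquad\|e_t\|_\infty\le C\ell_t/N.\tag{4.1}$$
Here $e_t\in\mathcal M$. Its bound holds because replacing $(p^1-p^0)(x,\cdot)$ by its value at $z_k$ makes an error $O(|x-z_k|)=O(|v(x)|)$.

For $t\ge1$, the expected fraction of projects within distance $\omega$ of their threshold is $O(\omega)$. Every other deviating project loses at least $c\omega$. Optimizing over $\omega$ gives
$$\mathbb Ed_t\le C\sqrt{\mathbb E\ell_t/N},\qquad t\ge1.\tag{4.2}$$
Iterating (4.1) and using $\ell_t/N\le Cd_t$ gives
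$$\|\nu_t-\varphi\|_\infty\le C\rho^t+C\sum_{1\le j<t}\rho^{t-j}\bigl(\|\zeta_j\|+d_j\bigr).\tag{4.3}$$

Call $\zeta$ *$s$-small* if $|\zeta(I)|\le s\sqrt{|I|}+s^2$ for all intervals $I$. Put $s_N=N^{-1/2}\log N$.

**Lemma 4.1.** *For large $N$ and $s_N\le s\le1$, the conditional probability that $\zeta_{t+1}$ is not $s$-small is at most $CN^2e^{-cNs^2}$. Moreover,*
$$\bigl|\mathbb E_t[\xi^{t+1}_i\xi^{t+1}_j]-\mathbb E[\xi_i\xi_j]\bigr|\le C\rho^{i+j}(\|\sigma_t\|+d_t).\tag{4.4}$$

*Proof.* The variable $N\zeta_{t+1}(I)$ is a sum of independent centered indicators with total variance at most $CN|I|$. By Bernstein's inequality, $|\zeta_{t+1}(I)|>(s\sqrt{|I|}+s^2)/4$ has probability at most $2e^{-cNs^2}$. Apply this to the $O(N^2)$ intervals with endpoints in $N^{-1}\mathbb Z$. Any other interval lies between two of these, at an additional error $O(s/\sqrt N+1/N)=o(s^2)$.

The conditional covariance in (4.4) is the average over projects of the covariance of $P^ia^*$ and $P^ja^*$ under $P^{A_{n,t}}(X_{n,t},\cdot)$. Replacing the actions by $a^*$ changes it by $O(\rho^{i+j}d_t)$. The resulting function of the state has variation $O(\rho^{i+j})$. Replacing $\mu_t$ by $\varphi$ therefore changes it by $O(\rho^{i+j}\|\sigma_t\|)$. ∎

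In particular, $s_N$-smallness fails with probability below every power of $1/N$, and $\mathbb E\|\zeta_t\|=O(s_N)$. If $\zeta_t$ is $\varepsilon$-small and $I$ is an interval of length $O(\varepsilon)$ with endpoint $z_k$, then
$$\mu_t(I)=\varphi(z_k)|I|+O\bigl(\|\nu_t-\varphi\|_\infty|I|+\varepsilon^{3/2}\bigr).\tag{4.5}$$

### 4.2 The quota policy and Whittle's policy

Under (MW1), use the feedback of $U^*$ to define the *quota policy*. In class $k$ it activates the
$$N\bigl(\mu_t(a^*1_{\mathcal X_k})+\kappa_k(\sigma_t)\bigr)$$
largest states. These quotas sum to $\alpha N$, and are rounded up or down so as to preserve the sum. If they are infeasible, the policy takes any feasible action.

Lemmas 4.2–4.4 apply in two cases:

- the quota policy under (MW1), with $(U,L)=(U^*,L^*)$;
- Whittle's policy under (MW2), with $(U,L)=(U^W,L^W)$.

**Lemma 4.2 (One period).** *There is $\varepsilon_0>0$ with the following property. Suppose $N^{-1/2}\le\varepsilon\le\varepsilon_0$, $\|\nu_t-\varphi\|_\infty\le\varepsilon$, and $\zeta_t$ is $\varepsilon$-small. Then $d_t=O(\varepsilon)$ and*
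$$\frac{\ell_t}N=\sum_k\frac{\kappa_k(\sigma_t)^2}{2b_k}+O(\varepsilon^{5/2}),\qquad\|\nu_{t+1}-\varphi-\mathcal L\sigma_t\|_\infty=O(\varepsilon^{3/2}).$$

*Proof.* We have $\|\sigma_t\|\le3\varepsilon$. We first show that $u_{k,t}=\kappa_k(\sigma_t)+O(\varepsilon^{3/2})$. For the quota policy the only error is rounding.

For Whittle's policy, take $\eta=O(\varepsilon)$. By (2.3) and (4.5), lowering the cutoff from $\lambda^*$ to $\lambda^*-\eta$ adds active mass $w_k\eta+O(\varepsilon^{3/2})$ in class $k$. The active mass is monotone in $\eta$, so feasibility forces $\eta=-\sigma_t(a^*)/D(0)+O(\varepsilon^{3/2})$. The claim follows because $\kappa_k(\sigma)=-w_k\sigma(a^*)/D(0)$.

Under either policy, the deviating projects of class $k$ fill an interval adjacent to $z_k$. By (4.5), its length is $|u_{k,t}|/\varphi(z_k)+O(\varepsilon^{3/2})$. Integrate $|v|$ over this interval, using (2.3), (4.5) and integration by parts. The result is
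$$v'(z_k)u_{k,t}^2/(2\varphi(z_k))+O(\varepsilon^{5/2}),$$
which proves the loss formula. It also shows that $e_t=O(\varepsilon^2)$, and (4.1) gives the last estimate. ∎

**Lemma 4.3 (Trapping).** *There are $\varepsilon_1>0$, $C_1\ge1$ and $\theta_1<1$ with the following property. Suppose $\|\nu_0-\varphi\|_\infty\le\varepsilon_1$, $N^{-1/2}\le s\le\varepsilon_1$, and $\zeta_0,\dots,\zeta_{t-1}$ are $s$-small. Then*
$$\|\nu_t-\varphi\|_\infty\le\epsilon_t:=C_1\bigl(\theta_1^t\|\nu_0-\varphi\|_\infty+s\bigr).$$

*Proof.* Fix $\theta_1\in(\theta,1)$ and use induction on $t$. If $2C_1\varepsilon_1\le\varepsilon_0$, Lemma 4.2 applies at each $j<t$ with $\varepsilon=\epsilon_j$. Thus
$$\nu_t-\varphi=\mathcal L^t(\nu_0-\varphi)+\sum_{j<t}\mathcal L^{t-j}\zeta_j+\sum_{j<t}\mathcal L^{t-1-j}e_j',\qquad\|e_j'\|_\infty\le C\epsilon_j^{3/2}.$$
By Lemma 3.2, the first two terms total at most $\epsilon_t/2$ if $C_1$ is large. The last is at most $C\sqrt{C_1\varepsilon_1}\,\epsilon_t$, which is at most $\epsilon_t/2$ if $\varepsilon_1$ is then chosen small. ∎

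**Lemma 4.4 (Limiting loss).** *Let $t_N=\lceil\log^2N\rceil$. Then $\mathbb E\ell_t\to L$, uniformly over $2t_N\le t\le N^2$ and over initial product laws with $\|\nu_0-\varphi\|_\infty\le\varepsilon_1$.*

*Proof.* Let $\mathcal G$ be the event that $\zeta_0,\dots,\zeta_{N^2}$ are all $s_N$-small. Its complement has probability below every power of $1/N$.

On $\mathcal G$, Lemma 4.3 shows that Lemma 4.2 applies with $\varepsilon=O(s_N)$ in all periods from $t_N$ to $N^2$. Hence
$$\sigma_t=\sum_{i<t_N}\mathcal L^i\zeta_{t-i}+O(s_N^{3/2}).$$
By Lemmas 3.2 and 4.2,
$$\ell_t=\sum_k\frac1{2b_k}\Bigl(\sum_{i<t_N}U_k(\xi^{t-i})_i\Bigr)^2+O(Ns_N^{5/2}),$$
and $Ns_N^{5/2}\to0$. Off $\mathcal G$, both $\ell_t$ and the sum of squares are $O(N)$.

The $\xi^{t-i}$ are martingale differences, so the cross terms have mean zero. By (4.4),
$$\mathbb E\,U_k(\xi^{t-i})_i^2=\mathbb E\,U_k(\xi)_i^2+O(s_N)$$
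uniformly in $i<t_N$. Summing, and using $t_Ns_N\to0$, gives the limit $\sum_k\mathbb E\|U_k(\xi)\|_2^2/(2b_k)=L$. ∎

**Lemma 4.5 (Entrance).** *Assume (GA) and fix $\varepsilon>0$. In the stationary chain of Whittle's policy, $\|\nu_t-\varphi\|_\infty+\|\sigma_t\|\le\varepsilon$ except with probability $Ce^{-cN}$, where $C,c$ depend on $\varepsilon$.*

*Proof.* Let $\nu$ be a density and $\mu$ either a density or an empirical measure without ties, both with class masses $\pi_k$. The sets $S=S(\mu)$ and $S'=S(\nu)$ are nested, so
$$\nu(S\triangle S')=|(\nu-\mu)(S)|\le K\|\mu-\nu\|.$$
Write $P_S$ for the kernel that is active on $S$. Then
$$\Psi\mu-\Psi\nu=(\mu-\nu)P_S+\nu(P_S-P_{S'}),\tag{4.6}$$
and hence $\|\Psi\mu-\Psi\nu\|_\infty\le C\|\mu-\nu\|$.

Since $\nu_{t+1}=\Psi\mu_t$, for fixed $T$ we obtain $\|\nu_{T+1}-\Psi^T\nu_1\|_\infty\le C_T\max_{1\le j\le T}\|\zeta_j\|$. By (GA) and the same Lipschitz bound, we can choose $T$ with $\|\Psi^T\nu_1-\varphi\|_\infty\le\varepsilon/4$ for every $\nu_1$. Now apply Lemma 4.1 with a small fixed $s$. ∎

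### 4.3 A lower bound for all policies

**Lemma 4.6.** *For every bounded operator $B$ on $\mathcal H$,*
$$\liminf_{N\to\infty}\Lambda_N^*\ge\mathbb E\bigl[\langle B\xi,\xi\rangle-\tfrac12\langle B\xi,\mathcal TB\xi\rangle\bigr].$$

*Proof.* By truncation and dominated convergence, we may assume that the entries of $B$ vanish outside $\{0,\dots,n_0\}^2$. Consider the two-sided stationary chain of an optimal policy. There $\mathbb E\ell_t=\Lambda_N^*=O(\sqrt N)$, so (4.2) and (4.3) give
$$\mathbb E\bigl(d_t+\|\nu_t-\varphi\|_\infty+\|\sigma_t\|\bigr)=O(N^{-1/4}).\tag{4.7}$$
Iterating (4.1) into the past turns the constraint in period $0$ into
$$\sum_{i\ge0}\xi^{-i}_i+\sqrt N\sum_k\sum_{i\ge0}\gamma_{k,i}u_{k,-i}=\mathcal E,\qquad|\mathcal E|\le\frac C{\sqrt N}\sum_{i\ge1}\rho^i\ell_{-i}.\tag{4.8}$$

Define
$$Z_t=\sum_{i\ge0}(B\xi^{t-i})_i,\qquad\Theta_k=\sum_{i\ge0}\gamma_{k,i}\,\mathbb E_0Z_i=\sum_{j\ge0}(M_k^*B\xi^{-j})_j .$$
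Multiply (4.8) by $Z_0$ and take expectations. Stationarity and the orthogonality of martingale differences give
$$\mathbb E\langle B\xi^0,\xi^0\rangle=-\sqrt N\sum_k\mathbb E[u_{k,0}\Theta_k]+\mathbb E[Z_0\mathcal E],\qquad\sum_kb_k\mathbb E\Theta_k^2=\mathbb E\langle B\xi^0,\mathcal TB\xi^0\rangle.\tag{4.9}$$

When $\zeta_{-n_0},\dots,\zeta_0$ are $s_N$-small, $Z_0$ and $\Theta_k$ are $O(\log N)$. The complementary event contributes $o(1)$ to all expectations here. In particular, $\mathbb E|Z_0\mathcal E|\le Cs_N\Lambda_N^*+o(1)$.

Put $\tau=\Theta_k/\sqrt N$, and let $\ell_0^{(k)}$ be the loss in class $k$. Let $I$ be the set of states in $\mathcal X_k$ at which $v$ lies between $0$ and $\tau$. Maximizing over each project's action gives
$$-\sqrt N\,u_{k,0}\Theta_k-\ell_0^{(k)}=\sum_{n\text{ in class }k}\bigl(A_{n,0}-a^*(X_{n,0})\bigr)\bigl(v(X_{n,0})-\tau\bigr)\le N\int_I|\tau-v|\,d\mu_0 .$$
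On the smallness event $\tau=O(s_N)$, so $I$ is an interval adjacent to $z_k$. By (2.3) and (4.5), the right side is
$$\tfrac12b_k\Theta_k^2+O\bigl(\|\nu_0-\varphi\|_\infty\log^2N+Ns_N^{5/2}\bigr).$$
The error has expectation $o(1)$ by (4.7). Substituting in (4.9),
$$(1+o(1))\Lambda_N^*\ge\mathbb E\bigl[\langle B\xi^0,\xi^0\rangle-\tfrac12\langle B\xi^0,\mathcal TB\xi^0\rangle\bigr]-o(1).$$
Finally, (4.4) and (4.7) allow $\xi^0$ to be replaced by $\xi$. ∎

### 4.4 The limiting gaps

**Theorem 4.7 (Gap of the relaxation).** *Let Assumptions 2.1 and 2.2 hold.*

*(a) If (MW1) holds, then $R_N^{\rm rel}-R_N^*\to L^*\in(0,\infty)$.*

*(b) If (MW1) fails, then $R_N^{\rm rel}-R_N^*\to\infty$. If there is a common zero in $|\beta|<1$, then $c\sqrt N\le R_N^{\rm rel}-R_N^*\le C\sqrt N$ for large $N$.*

*Proof.* (a) Lemma 4.6 with $B=\mathcal T^{-1}$ gives $\liminf\Lambda_N^*\ge L^*$. For the upper bound, run the quota policy for $N^2$ periods from the equilibrium product law. By (2.5) and Lemma 4.4,
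$$N^2\Lambda_N^*\le N^2(L^*+o(1))+CNt_N .$$

(b) Let $\beta_0$ be a common zero with $|\beta_0|\le1$. On $\mathcal X_k$ define
$$W=\sum_{j\ge0}\beta_0^j\bigl(P^ja^*-G(z_k)\bigr),\qquad\text{so that}\qquad W=a^*-G(z_k)+\beta_0PW .$$
The function $W$ is not almost everywhere constant on any copy, since otherwise $a^*$ would be. As $\xi(\beta_0)=W(X')-PW(X)$, we have $\mathbb E|\xi(\beta_0)|^2>0$.

Suppose first that $|\beta_0|=1$. For $|\beta|<1$, the vector $\eta_\beta=(\beta^j)_{j\ge0}$ satisfies $M_k^*\eta_\beta=\Gamma_k(\beta)\eta_\beta$. As $\beta\to\beta_0$ radially, $\|M_k^*\eta_\beta\|_2^2=O(1-|\beta|)$, while $\sum_j\xi_j\beta^j\to\xi(\beta_0)$ boundedly.

Taking real or imaginary parts, we obtain vectors $\eta\in\mathcal H$ with $\mathbb E\langle\xi,\eta\rangle^2\ge c$ and $\langle\eta,\mathcal T\eta\rangle\to0$. For any $t>0$, Lemma 4.6 with $B=t\langle\cdot,\eta\rangle\eta$ then gives $\liminf\Lambda_N^*\ge ct$. Hence $\Lambda_N^*\to\infty$.

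Suppose now that $|\beta_0|<1$. In the stationary optimal chain put $Y_t=\sigma_t(W)$. Since $\beta_0\Delta_k(W)=\Gamma_k(\beta_0)-1=-1$, the two identities in (4.1) give
$$\beta_0\,\mathbb E_tY_{t+1}=Y_t+\beta_0e_t(W).$$
Thus $(1-|\beta_0|)\,\mathbb E|Y_t|\le C\Lambda_N^*/N$.

On the other hand, $Y_{t+1}-\mathbb E_tY_{t+1}$ is an average of $N$ conditionally independent, bounded, centered variables with variances at least $c$. Its second moment is at least $c/N$ and its fourth is at most $C/N^2$. By Hölder's inequality its first absolute moment is at least $c/\sqrt N$, and so $\mathbb E|Y_{t+1}|\ge c/\sqrt N$. This proves the lower bound. The upper bound is in Lemma 2.4. ∎

**Theorem 4.8 (Optimality criterion for Whittle's policy).** *Let Assumptions 2.1 and 2.2, (MW2) and (GA) hold. Then*
$$R_N^{\rm rel}-R_N^W\to L^W,\qquad R_N^*-R_N^W\to L^W-L^* .$$
*The second limit is zero iff $\Gamma_1=\cdots=\Gamma_K$.*

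*Proof.* In the stationary chain of Whittle's policy, $\Lambda_N^W=\mathbb E\ell_{2t_N}$. By Lemma 4.5, $\|\nu_0-\varphi\|_\infty\le\varepsilon_1$ except with probability $Ce^{-cN}$, and the loss is always $O(N)$. Lemma 4.4, applied conditionally on the past, gives $\Lambda_N^W\to L^W$. The other claims follow from Theorem 4.7(a) and Proposition 3.3. ∎

## 5 Exact optimality near equilibrium

### 5.1 The marginal value of one project

For a product law $\mathbf q$, write $J(\mathbf q)=\mathbb E_{\mathbf q}J$ and $\psi^n_{\mathbf q}(x)=\mathbb E_{\mathbf q}[J\mid X_n=x]$. On $\mathcal X_k$, let $\psi_{\mathbf q}$ be $\psi^n_{\mathbf q}$ for the first project $n$ of class $k$, shifted to have integral zero. Then $|\psi_{\mathbf q}|\le C$ by Lemma 2.4. Let $\mathbf q^*$ be the equilibrium product law.

**Lemma 5.1.**

*(i) For every $n$, the function $\psi^n_{\mathbf q}-\psi_{\mathbf q}$ has oscillation $O(N^{-1/2})$ on the copy of project $n$.*

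*(ii) If $\mathbf q'$ differs from $\mathbf q$ in at most two coordinates, then*
$$J(\mathbf q')-J(\mathbf q)=\sum_n(q_n'-q_n)(\psi_{\mathbf q})+O\Bigl(N^{-1/2}\sum_n\|q_n'-q_n\|_1\Bigr).$$

*(iii) If $\mathbf q$ has mean density $\nu$, then $|J(\mathbf q)-J(\mathbf q^*)|\le CN\|\nu-\varphi\|_1+C\sqrt N$.*

*Proof.* We claim that changing one density $q_{n'}$, with $n'\ne n$, changes $\psi^n_{\mathbf q}$ by a function of oscillation $O(N^{-1/2})$.

Fix two values of $X_n$, and let $H$ be the difference of the corresponding values of $J$. It is bounded by $C$. It is also symmetric in the projects other than $n$ that belong to the class of $n'$. Each of these projects, apart from $n'$, can be sampled from the uniform law with probability $p_{\min}$ and from a residual law otherwise. Condition on the set $I$ of those sampled uniformly, and on the states of all projects outside $I\cup\{n,n'\}$.

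Let $\chi=q_{n'}'-q_{n'}$, which is bounded and has integral zero. With independent uniform states $V_i$ for $i\in I\cup\{n'\}$, the change in the conditional mean of $H$ is, by symmetry,
$$\mathbb E[H\chi(V_{n'})]=\mathbb E\Bigl[H\,\frac1{|I|+1}\sum_{i\in I\cup\{n'\}}\chi(V_i)\Bigr]=O\bigl((|I|+1)^{-1/2}\bigr).$$
The size $|I|$ is binomial with at least $cN$ trials, so $\mathbb E(|I|+1)^{-1}=O(1/N)$. This proves the claim.

By symmetry of $J$, replacing $n$ by another project of its class amounts to changing one of the remaining densities. This gives (i). Changing coordinates one at a time gives (ii).

For (iii), interpolate linearly from $\mathbf q^*$ to $\mathbf q$. At an intermediate law $\tilde{\mathbf q}$, the derivative of $J$ is
$$\sum_n(q_n-q_n^*)(\psi^n_{\tilde{\mathbf q}})=N(\nu-\varphi)(\psi_{\tilde{\mathbf q}})+O(\sqrt N),$$
by (i). ∎

### 5.2 The structure of optimal actions

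An *inversion* is a pair of projects of the same class, in states $x<x'$, with the first active and the second passive.

**Theorem 5.2 (Exact threshold structure).** *Let Assumptions 2.1 and 2.2 and (MW1) hold. There are $\varepsilon_*>0$ and $N_*$ such that, for $N\ge N_*$, no optimal action has an inversion in any configuration whose empirical measure satisfies $\|\mu-\varphi\|\le\varepsilon_*$. If $K=1$, the optimal actions in these configurations are exactly Whittle's actions.*

*Proof.* Suppose not. Along a sequence $N\to\infty$ there are configurations $\mathbf x^N$ with $\|\sigma_0\|\to0$, and optimal actions in them that have an inversion. Take that action in period $0$ and follow an optimal policy afterwards. Put $\psi_t=\psi_{\mathbf q_t}$ and $\bar\psi_t=\mathbb E\psi_t$. Let $\|\cdot\|_\circ$ denote the $L^1$ distance to the functions that are constant on each copy.

*Step 1: $\mathbb E\ell_t=o(N)$ for each fixed $t$.*

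We first show that $\inf J\ge J(\mathbf q^*)-o(N)$. Start an optimal chain at a point $\mathbf x^\circ$ with $J(\mathbf x^\circ)\le\inf J+1$. For fixed $T$, equality in (2.5) bounds its expected loss over $T$ periods by $1+T\Lambda_N^*=o(N)$. By (4.2) and (4.3), this chain has $\mathbb E\|\nu_T-\varphi\|_1\le C\rho^T+o(1)$. Hence Lemma 5.1(iii) gives
$$J(\mathbf x^\circ)\ge\mathbb EJ(\mathbf X_T)-T\Lambda_N^*\ge J(\mathbf q^*)-CN\rho^T-o(N).$$
As $T$ is arbitrary, the bound on $\inf J$ follows.

In $\mathbf x^N$ there is a feasible action with only $N|\sigma_0(a^*)|=o(N)$ deviations. Using it in (2.4), together with (4.1) and Lemma 5.1(iii), gives $J(\mathbf x^N)\le J(\mathbf q^*)+o(N)$. For the chain started at $\mathbf x^N$, therefore,
$$\sum_{t<T}\mathbb E\ell_t\le J(\mathbf x^N)-\inf J+T\Lambda_N^*=o(N).$$
By (4.2), also $\mathbb Ed_t\to0$ for each $t\ge1$.

*Step 2: an adjoint equation.* We claim that, for each fixed $t\ge0$ and each class $l$,
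$$\bigl\|\bar\psi_t-P\bar\psi_{t+1}+\Delta_l(\bar\psi_{t+1})\,a^*\bigr\|_\circ\to0.\tag{5.1}$$
Write $\mathbf X=\mathbf X_{t+1}$ and $\chi=P\psi_{t+1}-\Delta_l(\psi_{t+1})a^*$. The random function $\chi$ is uniformly bounded and has uniformly bounded variation.

Fix a small $\omega>0$. In period $t+1$, each side of $z_l$ holds at least $c\omega N$ projects within distance $\omega$, with probability tending to one. Moreover, $d_{t+1}\to0$ in probability. So with probability tending to one, class $l$ has at least two active and two passive projects within distance $\omega$ of $z_l$.

On this event, take a nondeviating project $n$ of class $k$ and any $x\in\mathcal X_k$. Let $\mathbf X^{n,x}$ be $\mathbf X$ with $X_n$ replaced by $x$. In that configuration give project $n$ the action $a^*(x)$. If necessary, restore feasibility by switching one of the projects near $z_l$, other than $n$. Leave the remaining actions unchanged.

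The loss increases by at most $C\omega$. The transition density of the switched project changes by $-(a^*(x)-a^*(X_n))\Delta_l+O(\omega)$. Equation (2.4) and Lemma 5.1(ii) yield
$$J(\mathbf X^{n,x})-J(\mathbf X)\le\chi(x)-\chi(X_n)+C(\omega+N^{-1/2}).$$
Off the event, or if $n$ deviates, the same inequality holds with a bounded error.

Average over the projects of class $k$ and apply $\mathbb E_t$. Let $\mu^k$ and $\nu^k$ be the restrictions of $\mu_{t+1}$ and $\nu_{t+1}$ to $\mathcal X_k$, normalized to mass one. For all $x\in\mathcal X_k$,
$$\frac1{\pi_kN}\sum_n\psi^n_{\mathbf q_t}(x)-J(\mathbf q_t)\le\mathbb E_t\chi(x)-\mathbb E_t\mu^k(\chi)+\epsilon,\tag{5.2}$$
where $\epsilon\ge0$ does not depend on $x$ and $\mathbb E\epsilon\le C\omega+o(1)$.

Both sides of (5.2) nearly integrate to zero against $\nu^k$. Indeed, write $q_n$ for the coordinates of $\mathbf q_t$. Since $J(\mathbf q_t)=q_n(\psi^n_{\mathbf q_t})$ for each $n$, the left side integrates to
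$$\frac1{\pi_kN}\sum_n(\nu^k-q_n)(\psi^n_{\mathbf q_t})=O(N^{-1/2}),$$
by Lemma 5.1(i) and $\sum_n(\nu^k-q_n)=0$. The right side integrates to $\epsilon+O(\mathbb E_t\|\zeta_{t+1}\|)$, because $\chi$ has bounded variation.

The difference of the two sides is nonnegative and $\nu^k\ge p_{\min}$. Its expected $L^1$ norm is therefore at most $C\omega+o(1)$. By Lemma 5.1(i) again,
$$\mathbb E\|\psi_t-\mathbb E_t\chi\|_\circ\le C\omega+o(1).$$
Jensen's inequality and $\omega\downarrow0$ give (5.1).

*Step 3: $\|\psi_0\|_\circ\to0$ along a subsequence.*

Pass to a subsequence along which $\Delta_1(\bar\psi_t)\to\eta_t$ for every $t\ge1$. The sequence $(\eta_t)$ is bounded. Since $\|a^*\|_\circ>0$, comparing (5.1) for different classes shows that $\Delta_l(\bar\psi_t)\to\eta_t$ for every $l$.

Now iterate (5.1), using that $P$ is bounded for $\|\cdot\|_\circ$ and that $\|P^T\bar\psi_{t+T}\|_\circ\le C\rho^T$. We obtain
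$$\bar\psi_t\to-\sum_{j\ge0}\eta_{t+1+j}P^ja^*\quad\text{in }\|\cdot\|_\circ,\qquad t\ge0.\tag{5.3}$$
Applying $\Delta_l$ gives
$$\sum_{j\ge0}\gamma_{l,j}\,\eta_{t+j}=0\qquad\text{for all }t\ge1\text{ and all }l .$$
Let $\Phi_{l,i}$ be the summable coefficients in (3.3). Then
$$\eta_t=\sum_l\sum_{i\ge0}\Phi_{l,i}\sum_{j\ge0}\gamma_{l,j}\,\eta_{t+i+j}=0 .$$
Since $\psi_0$ is deterministic, (5.3) gives $\|\psi_0\|_\circ\to0$.

*Step 4: removing an inversion.*

Consider any inversion $x<x'$ in period $0$, in class $k$, and exchange the two actions. The loss changes by $v(x)-v(x')$.

By symmetry of $J$, we may also exchange the labels of the two next states. The pair of transition densities then changes from $(p^1(x,\cdot),p^0(x',\cdot))$ to $(p^1(x',\cdot),p^0(x,\cdot))$. This change is $O(x'-x)$ in the supremum norm. Optimality and Lemma 5.1(ii) imply
$$v(x')-v(x)\le C\bigl(\|\psi_0\|_\circ+N^{-1/2}\bigr)(x'-x).\tag{5.4}$$

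Recall that $v$ is $C^1$, has $v'(z_k)>0$, and has the sign of $x-z_k$. Hence there are $c,\omega_0>0$ such that $v(x')-v(x)\ge c(x'-x)$ whenever $[x,x']$ meets $[z_k-\omega_0,z_k+\omega_0]$. By (5.4) and Step 3, for large $N$ no inversion meets this window.

Suppose an inversion lies above the window. Then every project in $[z_k+\omega_0/2,z_k+\omega_0]$ is passive, since an active one would form an inversion that meets the window. As $\|\sigma_0\|\to0$, there are at least $cN$ such projects. So $\ell_0\ge cN$, contradicting Step 1. An inversion below the window is excluded in the same way.

For $K=1$, the feasible actions without inversions are Whittle's actions. They differ only by permutations of projects with equal states, so all of them are optimal. ∎

### 5.3 Identical projects

**Theorem 5.3 (Exponential optimality).** *Let $K=1$, let Assumptions 2.1 and 2.2 hold, and suppose $\Gamma_1$ has no zero in $|\beta|\le1$.*

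*(a) Every optimal policy takes Whittle's action in all but a long-run fraction $Ce^{-cN}$ of the periods.*

*(b) If (GA) also holds, then $0\le R_N^*-R_N^W\le Ce^{-cN}$, whereas $R_N^{\rm rel}-R_N^W\to L^*>0$.*

*Proof.* It suffices to consider large $N$.

(a) Choose $\varepsilon\le\varepsilon_1$ with $4C_1\varepsilon\le\varepsilon_*$. Suppose that $\|\nu_t-\varphi\|_\infty\le\varepsilon$ in some period. By induction, Lemma 4.3 and Theorem 5.2 show that the optimal chain takes Whittle's action from then on, for as long as the $\zeta$'s are $\varepsilon$-small.

From any initial state, (2.5) gives $\sum_{t<T}\mathbb E\ell_t\le CN+T\Lambda_N^*$. By (4.2), (4.3) and the Cauchy–Schwarz inequality,
$$\frac1T\sum_{t=1}^T\mathbb E\|\nu_t-\varphi\|_\infty\le CT^{-1/2}+o(1).$$
Fix $T$ large. Then from every state, the event $\|\nu_t-\varphi\|_\infty\le\varepsilon$ occurs within $T$ periods with probability at least $1/2$. It occurs within $NT$ periods except with probability $2^{-N}$.

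By Lemma 4.1, all $\zeta$'s in those periods are $\varepsilon$-small except with probability $Ce^{-cN}$. So the action in period $NT$ is Whittle's except with probability $Ce^{-cN}$. Starting from the invariant law proves (a).

(b) Under the invariant law of Whittle's policy,
$$\Lambda_N^W-\Lambda_N^*=\mathbb E\bigl[\ell_t+\mathbb E_tJ(\mathbf X_{t+1})-J(\mathbf X_t)-\Lambda_N^*\bigr].$$
The bracket is always $O(N)$. By Theorem 5.2 it vanishes when $\|\sigma_t\|\le\varepsilon_*$, and by Lemma 4.5 this fails with probability at most $Ce^{-cN}$. The last claim follows from Theorem 4.7(a). ∎

## 6 Application examples

### 6.1 Stochastically monotone projects

A kernel is stochastically monotone if it maps nondecreasing functions to nondecreasing functions. For such projects, the condition on complex discount factors reduces to one on real discount factors.

**Proposition 6.1.** *Let $K=1$ and let Assumptions 2.1 and 2.2 hold. Suppose that:*

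- *$P^0$ and $P^1$ are stochastically monotone;*
- *$P^0(z_1,\cdot)$ and $P^1(z_1,\cdot)$ are stochastically ordered, in either direction;*
- *$g_{\beta,z_1}(z_1)>0$ for all $\beta\in(0,1)$.*

*Then (MW2) and (GA) hold, and hence $R_N^*-R_N^W\le Ce^{-cN}$.*

The third hypothesis is part of the discounted PCL-indexability assumed in the transfer theorem [10, Theorem 4.5].

*Proof.* Put $\mathcal Rf=Pf-\Delta_1(f)a^*$. This function equals $P^0f$ on $[0,z_1]$ and $P^1f-\Delta_1(f)$ on $(z_1,1]$, and it is continuous at $z_1$. So $\mathcal R$ preserves nondecreasing functions. The numbers $c_j=-\Delta_1(\mathcal R^{j-1}a^*)$, $j\ge1$, therefore all have the same sign.

With $c_0=1$, induction gives $\mathcal R^ja^*=\sum_{i\le j}c_iP^{j-i}a^*$. Applying $\Delta_1$ shows that $\sum_jc_j\beta^j=1/\Gamma_1(\beta)$ near zero. By Pringsheim's theorem [4, Theorem IV.6], a power series whose coefficients have one sign is singular at its radius of convergence. Since $\Gamma_1>0$ on $[0,1]$, that radius exceeds one. This proves (MW2).

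For (GA) we use the standard sandwich argument for monotone maps. If $q_\nu$ is the quantile function of $\nu$, then
$$\Psi\nu=\int_0^{1-\alpha}P^0(q_\nu(u),\cdot)\,du+\int_{1-\alpha}^1P^1(q_\nu(u),\cdot)\,du .$$
This formula extends $\Psi$ to all probability measures, as a weakly continuous map that preserves stochastic order. The orbits of $\delta_0$ and $\delta_1$ are therefore monotone, converge to fixed points, and enclose every other orbit.

A fixed point is the invariant law of a threshold policy with $G(z)=\alpha$. Integrate (2.2) against the invariant law of $P_z$. Assumption 2.2(i) then shows that $G$ is strictly decreasing, so both limits equal $\varphi$. Since $\varphi$ has no atoms, $\sup_\nu\|\Psi^t\nu-\varphi\|\to0$. The Lipschitz bound following (4.6) gives (GA). ∎

### 6.2 Rapidly mixing projects

**Proposition 6.2.** *Let Assumption 2.1 hold with $p_{\min}>1/2$.*

*(i) Assumption 2.2(i) holds. There is a constant $C_0$, depending only on $p_{\min}$ and $\sup|r|$, such that $m'>0$ everywhere provided that*
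$$\partial_x\bigl(r(x,1)-r(x,0)\bigr)>C_0\int_0^1\bigl|\partial_x(p^1-p^0)(x,x')\bigr|\,dx'\qquad\text{for all }x .$$

*(ii) If Assumption 2.2 holds, then so do (MW2) and (GA), for any $K$.*

*Proof.* (i) We have $g_x(z)\ge1-\rho/(1-\rho)>0$. Hence $m$ and the centered biases are bounded in terms of $p_{\min}$ and $\sup|r|$. Differentiating (2.1) in $x$ at $x=z$ gives
$$g_z(z)m'(z)=\partial_x\bigl(r(z,1)-r(z,0)\bigr)+\int_0^1\partial_x(p^1-p^0)(z,x')\bigl[h_F(x',z)-m(z)h_G(x',z)\bigr]dx',$$
which proves the claim.

(ii) On the closed disc, $\operatorname{Re}\Gamma_k\ge1-\rho/(1-\rho)>0$, so (MW2) holds. For densities $\mu,\nu$, each of the two terms in (4.6) has $L^1$ norm at most $\rho\|\mu-\nu\|_1$. Since $2\rho<1$, the map $\Psi$ is a contraction, and (GA) follows. ∎

### 6.3 An explicit model

In class $k$, let
$$p^a(x,x')=1+a\,\chi_k(2x'-1),\qquad r(x,a)=a(x+o_k),$$
where $\chi_k\in(-1/2,1/2)$ is rational. Activation tilts the next state upward or downward according to the sign of $\chi_k$. Solving the bias equations gives
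$$g_x(z)=\frac1{1-\chi_kz(1-z)},\qquad m'(z)=1-\chi_kz(1-z).$$
Changing $o_k$ shifts $m$ by the same amount, so we may choose $o_k$ with $m(1/2)=0$. Take $\alpha=\sum_k2\pi_k/(4-\chi_k)$. Then Assumption 2.2 holds with $z_k=1/2$, Proposition 6.2 applies, and
$$\Gamma_k(\beta)=\frac1{1-\chi_k\beta/4}.$$

By Theorem 4.8, Whittle's policy has a strictly positive limiting gap to the optimum as soon as two of the $\chi_k$ differ.

For $K=1$, its gap to the optimum is exponentially small. In that case $b_1=1$ and $\xi=\xi_0\Gamma_1$, so the gap of the relaxation tends to
$$L^*=\tfrac12\mathbb E\xi_0^2=\frac18-\frac{\alpha\chi_1^2}{32}.$$
When $\chi_1=0$, the states are independent and uniform, and order statistics give the exact value $\Lambda_N^*=N/(8(N+1))$. This agrees with the limit.

## 7 Conclusions

For smooth, uniformly mixing, PCL-indexable real-state projects with an interior equilibrium, the marginal work controls the multiproject problem as well as the single-project one. Its zeros as a function of the discount factor decide whether Whittle's relaxation has a bounded gap. Under (MW2) and (GA), equality of the marginal work functions decides whether the gap between Whittle's policy and the optimum vanishes. For identical projects satisfying (MW1), the index rule is exactly optimal near equilibrium for all large populations.

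Three questions are not settled here. The first is the exact order of the relaxation gap when all common zeros in the closed disc lie on the unit circle. The second is the loss of Whittle's policy when (MW2) fails. The third is the extension to atomic transitions, where the exceptional states of [10] can occur.

## References

[1] R. L. Bray. Logarithmic regret in multisecretary and online linear programs with continuous valuations. arXiv:1912.08917.

[2] C. R. Dance and T. Silander. Optimal policies for observing time series and related restless bandit problems. *J. Mach. Learn. Res.* 20, 2019. arXiv:1703.10010.

[3] R. Datko. Uniform asymptotic stability of evolutionary processes in a Banach space. *SIAM J. Math. Anal.* 3, 1972.

[4] P. Flajolet and R. Sedgewick. *Analytic Combinatorics*. Cambridge University Press, 2009.

[5] N. Gast, B. Gaujal and C. Yan. Exponential asymptotic optimality of Whittle index policy. *Queueing Syst.* 104, 2023. arXiv:2012.09064.

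[6] O. Hernández-Lerma. *Adaptive Markov Control Processes*. Springer, 1989.

[7] Y. Hong, Q. Xie, Y. Chen and W. Wang. Achieving exponential asymptotic optimality in average-reward restless bandits without global attractor assumption. arXiv:2405.17882.

[8] Y. Hong, X. Zhang, Q. Xie, Y. Chen and W. Wang. Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled MDPs. arXiv:2609.38132.

[9] J. Niño-Mora. A verification theorem for threshold-indexability of real-state discounted restless bandits. *Math. Oper. Res.* 45, 2020.

[10] J. Niño-Mora. Threshold-indexability of restless bandits with real interval state spaces: a performance-metric verification framework and long-run average analysis. arXiv:2607.22557.

[11] W. Rudin. *Real and Complex Analysis*, 3rd ed. McGraw-Hill, 1987.

[12] I. M. Verloop. Asymptotically optimal priority policies for indexable and nonindexable restless bandits. *Ann. Appl. Probab.* 26, 2016.

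[13] R. R. Weber and G. Weiss. On an index policy for restless bandits. *J. Appl. Probab.* 27, 1990.

[14] P. Whittle. Restless bandits: activity allocation in a changing world. *J. Appl. Probab.* 25A, 1988.

[15] C. Yan, W. Wang and L. Ying. Achieving $\tilde O(1/N)$ optimality gap in restless bandits through Gaussian approximation. arXiv:2410.15003.
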